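# Self-Dual Bounds on the Robust $H_2$ Norm with Dimension-Free Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_2$ performance of uncertain time-varying systems is often assessed through two mutually dual proxies, the impulse-to-energy and energy-to-peak norms. We show that both can be infinite when the worst-case output variance under white noise is finite, and we characterize that variance up to factors independent of the plant order. The plant is stable and possibly infinite-dimensional. It is in feedback with $k$ independent linear time-varying blocks and has scaled loop gain at most $\theta<1$. Our upper bound counts the singular values of the scaled frequency response that exceed one, and it is the same for a plant and its dual. For periodic, possibly noncausal blocks, the bound exceeds the worst-case variance by a factor of at most $k+1$, and this constant is sharp. For causal blocks the factor is $O(k^2/(1-\theta))$. A second bound, which is convex in the logarithms of the scalings, has factor $O(k^3/(1-\theta)^2)$ for causal blocks.

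## I. Introduction

For structured linear time-varying (LTV) uncertainty, robust $H_\infty$ analysis has a complete answer: the small-gain test with constant scalings is necessary and sufficient [2], [3]. The corresponding $H_2$ question asks for the largest average output variance that the uncertainty can produce under white noise [4]. Variance is not the gain of a single signal, so the arguments of [2], [3] do not apply to it.

A common response is to study a proxy which is such a gain, namely the impulse-to-energy norm [5] or the energy-to-peak norm. Braghini, Thomas, Shivakumar, Velni and Peet [1] recently showed, for Partial Integral Equations (PIEs), that passing to the dual system exchanges these two proxies. The $H_2$ norm itself is unchanged by duality. This suggests that neither proxy can measure the worst-case variance, and that a faithful test should treat the plant and its dual symmetrically.

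Many upper bounds on the variance are available. State-space conditions appear in [4]–[6] and more recently in [7]; see [8] for a survey. The closest work to ours is Paganini's frequency-domain condition [9]. Its converse theorem concerns a different quantity, in which the noise ranges over a set of nearly white deterministic signals and the uncertainty may be adapted to the noise. Multivariable inputs are examined in [10]. For the variance under structured LTV uncertainty, we know of no earlier bound whose conservatism is limited independently of the plant. In Sec. VI, both proxies, the condition of [9] and its dual are all arbitrarily conservative for a family of four-state plants with one scalar block.

In this paper, we replace the question of whether some input is amplified by more than $\gamma$ with the question of how many are, per unit time. We bound this number by counting the singular values that violate the scaled small-gain test, using a different scaling for each $\gamma$. Integration over $\gamma$ gives a self-dual bound on the variance. The main result is a converse: the bound is accurate up to a factor determined by the number of blocks and, for causal blocks, the stability margin.

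The converse rests on an S-procedure that produces a subspace of worst-case signals. It combines three known devices: separation in the range of several quadratic forms [3], successive orthogonalization as in the theory of systems of quadrics [11], and anticommuting matrices as used by Tsirelson [12].

Sec. II states the problem. Secs. III and IV treat periodic and causal uncertainty. Sec. V gives the convex bound, and Sec. VI gives examples.

**Notation:** We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $s_j(X)$ for singular values. The dimension of the spectral subspace of $(X^*X)^{1/2}$ for $(t,\infty)$ is $\#(X>t)$. The positive index $n_+(\sigma)$ of a quadratic form is the supremum of the dimensions of subspaces on which it is positive definite. Truncation to $[0,T]$ is $P_T$, and $\log_+=\max(\log,0)$.

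## II. System Norms and Problem Statement

We consider the following interconnection of real, finite-dimensional signals in $L_2(\mathbb R)$:

$$
\begin{bmatrix}q\\ z\end{bmatrix}=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix}\begin{bmatrix}p\\ w\end{bmatrix},\qquad p_i=\Delta_iq_i,\quad i=1,\dots,k .
$$

**Definition 1.** An *uncertainty* is an operator $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_k)$ with each $\Delta_i$ linear and $\|\Delta_i\|\le1$. It is *periodic* if it commutes with the delay by some $T>0$. A periodic uncertainty need not be causal. A *scaling* is a matrix $D=\mathrm{diag}(d_1I,\dots,d_kI)$ with all $d_i>0$, sized to act on $p$ or $q$ as required.

The following assumption is in force throughout.

**Assumption 2.** The transfer function $M$ is real, belongs to $H_\infty$, and is uniformly continuous on the imaginary axis. For some scaling $D$,

$$\sup_\omega\|D^{1/2}M_{11}(i\omega)D^{-1/2}\|\le\theta<1 .$$

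The regularity condition holds if $M$ is bounded and analytic on $\mathrm{Re}\,s>-a$ for some $a>0$. It therefore covers exponentially stable ODEs, delay systems, and input-output well-posed PDEs, including those with a PIE representation. The inequality is the robust stability test of [2], [3].

Scalings commute with $\Delta$, so we absorb this $D$ into $M$ and suppose $\|M_{11}\|\le\theta$. The closed loop is

$$G(\Delta)=M_{22}+M_{21}\Delta(I-M_{11}\Delta)^{-1}M_{12}.$$

### A. The Robust $H_2$ Norm and Its Proxies

**Definition 3.** For a bounded operator $G$, let

$$\|G\|_{H_2}^2=\limsup_{T\to\infty}\frac1T\|P_TGP_T\|_{HS}^2 .$$

Let $J_c$ and $J_p$ be the suprema of $\|G(\Delta)\|_{H_2}^2$ over causal and over periodic uncertainties, respectively.

For causal $G$, the quantity $\|G\|_{H_2}^2$ is the average output variance under unit white noise. The proxies $\|G\|_{2,i}$ and $\|G\|_{\infty,2}$ are the induced norms $L_1\to L_2$ and $L_2\to L_\infty$. All of these quantities may be infinite.

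We use standard formulas for an operator $G$ of period $T$ [13]. If $\{e\}$ is a family whose translates by multiples of $T$ form an orthonormal basis, then

$$\|G\|_{H_2}^2=\frac1T\sum_e|Ge|^2. \tag{1}$$

Let $\beta=2\pi/T$. In the coordinates $(\hat u(\xi+j\beta))_{j\in\mathbb Z}$ with $|\xi|\le\beta/2$, the operator $G$ acts through a family of operators $G[\xi]$. Sums and products are computed separately for each $\xi$, and $M[\xi]=\bigoplus_jM(i(\xi+j\beta))$. Moreover,

$$\|G\|_{H_2}^2=\frac1{2\pi}\int_{-\beta/2}^{\beta/2}\|G[\xi]\|_{HS}^2\,d\xi=\int_0^\infty2\gamma\,n_G(\gamma)\,d\gamma, \tag{2}$$

where $n_G(\gamma)=\frac1{2\pi}\int_{-\beta/2}^{\beta/2}\#(G[\xi]>\gamma)\,d\xi$.

### B. Two Self-Dual Quantities

**Definition 4.** For a scaling $D$ and $\gamma>0$, let

$$M_{D,\gamma}(\omega)=\begin{bmatrix}D^{1/2}&0\\0&I\end{bmatrix}M(i\omega)\begin{bmatrix}D^{-1/2}&0\\0&\gamma^{-1}I\end{bmatrix},$$

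$$N(D,\gamma)=\frac1{2\pi}\int_{\mathbb R}\#(M_{D,\gamma}(\omega)>1)\,d\omega,$$

$$E(D,\gamma)=\frac1{2\pi}\int_{\mathbb R}\sum_j\log_+s_j(M_{D,\gamma}(\omega))\,d\omega .$$

Let $N(\gamma)$ and $E(\gamma)$ be the infima over $D$. Both are nonincreasing in $\gamma$. Set

$$\mathcal N=\int_0^\infty2\gamma N(\gamma)\,d\gamma,\qquad\mathcal E=\int_0^\infty4\gamma E(\gamma)\,d\gamma .$$

By congruence, $\#(M_{D,\gamma}(\omega)>1)$ is the positive index of

$$\Pi_{D,\gamma}(\omega)=M(i\omega)^*\,\mathrm{diag}(D,I)\,M(i\omega)-\mathrm{diag}(D,\gamma^2I).$$

**Proposition 5.** The plant $M$ and its dual $M^T$ have the same $\mathcal N$ and the same $\mathcal E$. If a scaling $D$ and a Hermitian function $Y$ satisfy the condition of [9],

$$M(i\omega)^*\,\mathrm{diag}(D,I)\,M(i\omega)\preccurlyeq\mathrm{diag}(D,Y(\omega))\quad\text{for all }\omega, \tag{3}$$

or the same condition for $M^T$, then $\mathcal N\le\frac1{2\pi}\int\mathrm{tr}\,Y(\omega)\,d\omega$.

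*Proof.* The first statement follows from $(M_{D,\gamma})^T=(M^T)_{\gamma^2D^{-1},\gamma}$. Under (3), we have $Y\succcurlyeq0$ and $n_+(\Pi_{D,\gamma}(\omega))\le\#(Y(\omega)>\gamma^2)$. Integrating the right side against $2\gamma\,d\gamma$ gives $\mathrm{tr}\,Y(\omega)$. ∎

### C. Problem Formulation

We seek two-sided estimates that involve neither the order of the plant nor the dimension of any signal. With

$$K=\frac{2k+1}{1-\theta},$$

we will prove the following.

| Uncertainty | Estimate | Result |
|---|---|---|
| Periodic | $J_p\le\mathcal N\le(k+1)J_p$ | Thm. 8 |
| Causal | $J_c\le\mathcal N\le e(k+1)K\,J_c$ | Thm. 10 |
| Causal, convex bound | $J_c\le5K\mathcal E\le60e(k+1)K^2J_c$ | Thm. 12 |

In particular, $J_c$ is finite if and only if $\mathcal N$ is finite, and if and only if $\mathcal E$ is finite.

## III. Characterization for Periodic Uncertainty

The upper bound is a dimension count.

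**Lemma 6.** Let $\Delta$ be periodic with $\|\Delta\|\le r$, where $0<r\le1$. For all $D$ and $\gamma$,

$$n_{G(\Delta)}(\gamma/r)\le\frac1{2\pi}\int_{\mathbb R}\#(M_{D,\gamma}(\omega)>1/r)\,d\omega .$$

*Proof.* Fix $\xi$, and take a subspace of inputs $w$ to $G(\Delta)[\xi]$ on which $|z|>(\gamma/r)|w|$ for $w\ne0$. Since $|p_i|\le r|q_i|$, the closed-loop signals satisfy

$$\sum_id_i|q_i|^2+|z|^2>r^{-2}\Big(\sum_id_i|p_i|^2+\gamma^2|w|^2\Big).$$

The map $w\mapsto(p,w)$ is linear and injective. Hence the subspace has dimension at most $\sum_j\#(M_{D,\gamma}(\xi+j\beta)>1/r)$. Integrate over $\xi$. ∎

The converse requires an S-procedure with multiplicity. We identify a quadratic form with its symmetric bilinear form. A form $\sigma$ on a real Hilbert space $H$ extends to $H\otimes\mathbb R^\nu$ as $\sigma\otimes I$, which multiplies its positive index by $\nu$.

**Lemma 7.** Let $\sigma_1,\dots,\sigma_k$, $\kappa$ and $\tau_1\le\dots\le\tau_L$ be bounded quadratic forms on a real Hilbert space $H$. Let $x_1,\dots,x_L\ge0$, and suppose that

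$$n_+\Big(d_0\tau_l+\sum_{i=1}^kd_i\sigma_i\Big)>(k+1)x_l$$

for every $l$ and every nonzero $(d_0,\dots,d_k)\ge0$. Then, for some $\nu$, there is a finite list of vectors in $H\otimes\mathbb R^\nu$ with the following properties.

1. The vectors are pairwise orthogonal for each of $\sigma_1,\dots,\sigma_k,\kappa$.
2. Every $\sigma_i$ is positive at every vector.
3. For each $l$, the form $\tau_l$ is positive at $\nu x_l$ or more of the vectors.

*Proof.* In this proof, "orthogonal" refers to all $k+1$ forms in 1). The *density* of a list of $m$ vectors in $H\otimes\mathbb R^\nu$ is $m/\nu$.

Start with the empty list and $\nu=1$, and treat $l=1,\dots,L$ in turn. At stage $l$ we add only vectors at which $\tau_l$ is positive. Since the $\tau_l$ increase, $\tau_l$ is then positive on the whole list. Put

$$n=\lfloor(k+1)x_l\rfloor+1,\qquad\delta=\frac{n-(k+1)x_l}{(k+1)^2}>0 .$$

It suffices to show that a density $m/\nu<x_l$ can be raised by at least $\delta$, while 1), 2) and the densities reached at earlier stages are preserved.

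*Step 1: choosing groups.* We choose $g=\lceil\nu\delta\rceil$ groups, each consisting of $k+1$ vectors. Suppose fewer than $g$ have been chosen. Let $S$ be the subspace orthogonal to the list and to all vectors of the groups chosen so far. Then

$$\mathrm{codim}\,S\le(k+1)m+(k+1)^2(g-1)<\nu n .$$

Every nontrivial nonnegative combination of $\tau_l,\sigma_1,\dots,\sigma_k$ has positive index at least $\nu n$. Thus none of them is nonpositive on $S$.

By separation, the convex cone generated by the points $(\tau_l(u),\sigma_1(u),\dots,\sigma_k(u))$, $u\in S$, meets the open positive orthant. Carathéodory's theorem for cones gives $u_0,\dots,u_k\in S$, some possibly zero, such that

$$\sum_b\tau_l(u_b)>0,\qquad\sum_b\sigma_i(u_b)>0\quad(i=1,\dots,k).$$

These vectors form the next group.

*Step 2: merging each group.* Take real symmetric $\mu\times\mu$ matrices $\Gamma_0,\dots,\Gamma_k$ with $\Gamma_b\Gamma_c+\Gamma_c\Gamma_b=2\delta_{bc}I$. Such matrices exist for $\mu=2^k$. For a group $u_0,\dots,u_k$ and $y\in\mathbb R^\mu$, define $v(y)=\sum_bu_b\otimes\Gamma_by$. For any symmetric bilinear form $\phi$, the cross terms cancel in pairs:

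$$\phi(v(y),v(y'))=\sum_{b,c}\phi(u_b,u_c)\langle y,\Gamma_b\Gamma_cy'\rangle=\langle y,y'\rangle\sum_b\phi(u_b). \tag{4}$$

Let $y$ run over the standard basis of $\mathbb R^\mu$. Replace each old vector $u$ by the $\mu$ vectors $u\otimes y$, and add the $\mu$ vectors $v(y)$ for each group.

By Step 1 and (4), the new list in $H\otimes\mathbb R^{\nu\mu}$ satisfies 1) and 2), and $\tau_l$ is positive on it. The earlier densities are unchanged. The total density is $(m+g)/\nu\ge m/\nu+\delta$. ∎

We now obtain the main result.

**Theorem 8.** Under Assumption 2, $\;J_p\le\mathcal N\le(k+1)J_p$.

*Proof.* The first inequality follows from (2) and Lem. 6 with $r=1$.

For the second, we may suppose $\mathcal N>0$. Fix levels $\gamma_1>\dots>\gamma_L>0$ with $N(\gamma_1)>0$, and finite numbers $y_l$ with $0\le y_l<N(\gamma_l)/(k+1)$. Set $\gamma_{L+1}=0$. We will prove

$$J_p\ge\sum_ly_l(\gamma_l^2-\gamma_{l+1}^2). \tag{5}$$

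This suffices: since $N$ is nonincreasing, the supremum of the right side over all such choices is $\mathcal N/(k+1)$. Below, $\epsilon>0$ is small and $C$ denotes constants that depend only on $M$.

*Step 1: a piecewise constant plant.* For $\beta>0$, let $M_\beta$ be the Fourier multiplier equal to $M(ij\beta)$ on the cell $|\omega-j\beta|<\beta/2$. By uniform continuity, choose $\beta$ so that

$$(1+2\|M\|)\,\|M-M_\beta\|\le\epsilon. \tag{6}$$

Let $H$ be the space of real $2\pi/\beta$-periodic signals $u=(p,w)$, with the mean-square norm. Let $B$ be the space of real scalar $L_2$ signals with spectrum in $[-\beta/2,\beta/2]$. Pointwise multiplication identifies $H\otimes B$ isometrically with the $L_2$ input space of $M$, and the same holds for each input and output channel.

Under this identification $M_\beta=M^\circ\otimes I$, where $M^\circ$ multiplies the $j$th Fourier coefficient by $M(ij\beta)$. Writing $(q,z)=M^\circ u$, define forms on $H$ by

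$$\sigma_i=|q_i|^2-|p_i|^2+2\epsilon|u|^2,\qquad\tau_l=|z|^2-\gamma_l^2|w|^2+2\epsilon|u|^2,\qquad\kappa=|w|^2 .$$

*Step 2: the index condition.* Let $d=(d_0,\dots,d_k)\ge0$ have sum one. The form $d_0\tau_l+\sum d_i\sigma_i$ contains the slack term $2\epsilon|u|^2$. Half of this term absorbs the error from replacing $d$ by a sufficiently close, strictly positive $d'$ of sum one. By (6), the other half absorbs the error from replacing $M(ij\beta)$ by $M(i\omega)$, for any $\omega$ in the $j$th cell.

The $j$th Fourier block of the form therefore dominates $d_0'\,\Pi_{D,\gamma_l}(\omega)$ throughout that cell, where $D=\mathrm{diag}(d_i'I/d_0')$. Complexification preserves the positive index, so

$$n_+\Big(d_0\tau_l+\sum_id_i\sigma_i\Big)\ge\frac1\beta\int_{\mathbb R}n_+(\Pi_{D,\gamma_l}(\omega))\,d\omega\ge\frac{2\pi}\beta N(\gamma_l).$$

Lem. 7 now applies with $x_l=2\pi y_l/\beta$. Let $u^a=(p^a,w^a)\in H\otimes\mathbb R^\nu$ be the resulting list, and let $V$ be its span.

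*Step 3: one uncertainty for the whole list.* By orthogonality, each $\sigma_i$ is nonnegative on $V$. Summing over $i$ gives

$$|p|^2\le(\theta|p|+\|M\||w|)^2+2k\epsilon|u|^2 .$$

For small $\epsilon$, this implies $|u|\le C|w|$ on $V$. The $w^a$ are therefore nonzero. They are pairwise orthogonal, and we normalize them to be orthonormal.

Since $\sigma_i\ge0$ on $V$, the assignment $(q_i,\sqrt{2\epsilon}\,u)\mapsto p_i$, $u\in V$, is a linear contraction. Extend it by zero on the orthogonal complement of its domain, and let $\Delta_i^\circ$ be its restriction to the first coordinate. On $V$, we then have

$$p=\Delta^\circ q+\rho,\qquad|\rho|\le\sqrt{2k\epsilon}\,|u| .$$

Let $G^\circ$ be the closed loop of $M^\circ\otimes I_\nu$ and $\Delta^\circ$. Then $z-G^\circ w=M_{21}^\circ(I-\Delta^\circ M_{11}^\circ)^{-1}\rho$. Also, $\tau_l(u)>0$ implies $|z|\ge\gamma_l|w|-\sqrt{2\epsilon}\,|u|$. Consequently,

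$$|G^\circ w^a|\ge\gamma_l-C\sqrt\epsilon\quad\text{for at least }\nu x_l\text{ indices }a. \tag{7}$$

*Step 4: return to the time axis.* The space $B$ has an orthonormal basis of sinc functions spaced $2\pi/\beta$ apart. Split this basis into consecutive groups of $\nu$, and apply $\Delta^\circ$ on each group. This defines an uncertainty $\Delta$ of period $T=2\pi\nu/\beta$.

The closed loop of $M_\beta$ and $\Delta$ acts as $G^\circ$ on each group. It differs from $G(\Delta)$ by at most $C\epsilon$ in operator norm, by (6) and because both loop gains are at most $\theta$. Put $t_l=\gamma_l-C\sqrt\epsilon$, with $C$ enlarged, and $t_{L+1}=0$. Place the $w^a$ in one group and apply (1) and (7):

$$\|G(\Delta)\|_{H_2}^2\ge\frac1T\sum_a|G(\Delta)w^a|^2\ge\frac\nu T\sum_lx_l(t_l^2-t_{l+1}^2)=\sum_ly_l(t_l^2-t_{l+1}^2).$$

Letting $\epsilon\to0$ proves (5). ∎

**Note:** No optimization is needed for validity. Any measurable choice of scalings $D(\gamma)$ gives the upper bound $\int2\gamma N(D(\gamma),\gamma)\,d\gamma$.

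## IV. Characterization for Causal Uncertainty

The uncertainty constructed above is not causal. We will make it causal by inserting a long delay, which is naturally compared with a smaller uncertainty radius. We first show that a small reduction of the radius has a limited effect. Let $J_p(r)$ be the supremum of $\|G(\Delta)\|_{H_2}^2$ over periodic $\Delta$ with $\|\Delta\|\le r$.

**Lemma 9.** There is $r\in[4/5,1)$ such that $1-r^2\ge1/K$ and $J_p\le e\,J_p(r)$.

*Proof.* Let $x=1/(4k+1)$ and $r=(1-x)/(1-x\theta)$. Then $r\ge1-x\ge4/5$ and $1-r\ge x(1-\theta)$. Hence

$$1-r^2\ge x(2-x)(1-\theta)=\frac{8k+1}{(4k+1)^2}(1-\theta)\ge\frac1K .$$

We shrink one block at a time. Given a periodic $\Delta$, close every loop except the $i$th. This gives

$$G(\Delta)=G_0+F_2\Delta_i(I-A\Delta_i)^{-1}F_1,$$

where all operators are periodic and $G_0$ is the closed loop with $\Delta_i=0$. Moreover $\|A\|\le\theta$. Indeed, when $w=0$, the inequalities $|q|\le\theta|p|$ and $|p_j|\le|q_j|$ for $j\ne i$ imply $|q_i|\le\theta|p_i|$.

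Replace $\Delta_i$ by $\Delta_i'=(1-x)\Delta_i(I-xA\Delta_i)^{-1}$. This operator is periodic, has norm at most $r$, and satisfies

$$\Delta_i'(I-A\Delta_i')^{-1}=(1-x)\Delta_i(I-A\Delta_i)^{-1}.$$

The new closed loop $G'$ therefore obeys $(1-x)G(\Delta)=G'-xG_0$.

In both $G'$ and $G_0$, the $i$th block has norm at most $r$ and the other blocks are unchanged. By the triangle inequality, restricting the $i$th block to radius $r$ reduces the supremum of the $H_2$ norm by a factor of at most $(1+x)/(1-x)=1+\frac1{2k}$. Doing so for $i=1,\dots,k$ gives $J_p\le(1+\frac1{2k})^{2k}J_p(r)\le eJ_p(r)$. ∎

**Theorem 10.** Under Assumption 2, $\;J_c\le J_p\le eK\,J_c$. Consequently,

$$J_c\le\mathcal N\le\frac{e(k+1)(2k+1)}{1-\theta}\,J_c .$$

*Proof.* We treat the two inequalities separately.

**Proof of $J_c\le J_p$:** Let $\Delta$ be causal and let $T>0$. Let $\Delta'$ repeat $P_T\Delta P_T$ on each interval $[jT,(j+1)T]$. Then $\Delta'$ is causal and periodic. Compression to an interval is multiplicative on causal operators, so the Neumann series gives $P_TG(\Delta)P_T=P_TG(\Delta')P_T$. By (1),

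$$\tfrac1T\|P_TG(\Delta)P_T\|_{HS}^2\le\|G(\Delta')\|_{H_2}^2\le J_p .$$

**Proof of $J_p\le eKJ_c$:** Let $\Delta$ have period $T$, and let $S$ be the delay by $T$. Write $G(\Delta)=\sum_{j\ge0}G_j(\Delta)$, where

$$G_0(\Delta)=M_{22},\qquad G_j(\Delta)=M_{21}\Delta(M_{11}\Delta)^{j-1}M_{12}\quad(j\ge1).$$

The norms of these terms decay geometrically, uniformly in $\Delta$.

Regard $\Delta$ as a block Toeplitz matrix over the intervals of length $T$. Multiply its $j$th block diagonal by $(1-|j|/m)_+$ to obtain the Fejér mean $\Delta^m$. This is an average of unitary conjugates of $\Delta$, so it is again an uncertainty of period $T$. It converges strongly to $\Delta$ as $m\to\infty$.

For $n\ge m$, the uncertainty $S^n\Delta^m$ is causal, and

$$G(S^n\Delta^m)=\sum_jS^{nj}G_j(\Delta^m).$$

Since $S^n\to0$ weakly, distinct terms become orthogonal as $n\to\infty$. Thus, for every $w$,

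$$\lim_{m\to\infty}\lim_{n\to\infty}|G(S^n\Delta^m)w|^2=\sum_j|G_j(\Delta)w|^2\ge(1-r^2)\,|G(r\Delta)w|^2 .$$

The inequality is Cauchy–Schwarz applied to $G(r\Delta)=\sum_jr^jG_j(\Delta)$.

Sum over any finite orthonormal family of inputs in $L_2[0,T]$ and use (1). Taking the supremum over these families and over $\Delta$ gives $J_c\ge(1-r^2)J_p(r)$. Lem. 9 now yields $J_p\le eKJ_c$. The final statement follows from Thm. 8. ∎

## V. A Convex Characterization

The count $N(D,\gamma)$ is not convex in the scalings. We now show that it can be replaced by $E(D,\gamma)$. The difficulty is that a few very large singular values may contribute much to $E$ and little to $N$. The next lemma identifies a direction of rescaling along which the growth of $E$ is controlled by a count alone. Let $f(t)=t/(1+t)$.

**Lemma 11.** Let $X$ be a matrix. Let $U$ and $V$ be the spans of its left and right singular vectors with singular values greater than one, with orthogonal projections $P_U$ and $P_V$. For positive definite $R_o$ and $R_i$,

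$$\mathrm{tr}(P_Uf(R_o))-\mathrm{tr}(P_Vf(R_i))\le\#(R_o^{1/2}XR_i^{-1/2}>1).$$

*Proof.* Denote the right side by $n$. Define a positive semidefinite operator $A$ on $V$ by

$$\langle Av,v\rangle=\min_{v'\perp V}\Big(|R_i^{1/2}(v+v')|^2+|v'|^2\Big),$$

and define $B$ on $U$ in the same way from $R_o$. Then $I+A$ is a Schur complement of $I+R_i$, so $(I+A)^{-1}$ is the compression of $(I+R_i)^{-1}$ to $V$. It follows that $\mathrm{tr}f(A)=\mathrm{tr}(P_Vf(R_i))$. Likewise, $\mathrm{tr}f(B)=\mathrm{tr}(P_Uf(R_o))$.

The inequality $|R_o^{1/2}Xy|\le|R_i^{1/2}y|$ holds on a subspace of codimension $n$. The minimizer $v'$ depends linearly on $v$. Hence $y=v+v'$ satisfies this inequality for all $v$ in a subspace of $V$ of codimension at most $n$. Since $X$ maps $V^\perp$ contractively into $U^\perp$, these $v$ satisfy

$$\langle BXv,Xv\rangle\le|R_o^{1/2}X(v+v')|^2+|Xv'|^2\le\langle Av,v\rangle .$$

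Also, $X$ maps $V$ onto $U$ with $|Xv|\ge|v|$. The min–max principle gives $\lambda_{j+n}(B)\le\lambda_j(A)$, with eigenvalues in decreasing order. Since $f$ is increasing and takes values in $[0,1)$, we obtain $\mathrm{tr}f(B)\le n+\mathrm{tr}f(A)$. ∎

**Theorem 12.** Under Assumption 2, the following statements hold.

1. $E(D,\gamma)$ is a convex, possibly infinite, function of $(\log d_1,\dots,\log d_k,\log\gamma)$.
2. $J_p\le5K\mathcal E$.
3. $\mathcal E\le12\,\mathcal N$.

Consequently, $J_c\le5K\mathcal E\le60e(k+1)K^2J_c$.

*Proof.* The consequence follows from 2), 3) and Thm. 10.

**Proof of 1):** We have $\sum_j\log_+s_j(X)=\max_{n\ge0}\log\|\wedge^nX\|$. The exterior power $\wedge^nM_{D,\gamma}$ has the form $e^A(\wedge^nM)e^B$, where $A$ and $B$ are real diagonal matrices that are linear in the stated variables. The logarithm of its norm is convex by the three-lines theorem (compare [14]). Maxima and integrals preserve convexity.

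**Proof of 2):** Take $r$ from Lem. 9, and let $\Delta$ be periodic with $\|\Delta\|\le r$. Each singular value above $1/r$ contributes at least $\log(1/r)$ to the integrand of $E$. Lem. 6 therefore gives $n_{G(\Delta)}(\gamma/r)\le E(\gamma)/\log(1/r)$. By (2),

$$J_p(r)\le\frac{\mathcal E}{r^2\log(r^{-2})}\le\frac{\mathcal E}{r^2(1-r^2)}\le\frac{25}{16}K\mathcal E .$$

Now apply Lem. 9 and note that $25e/16<5$.

**Proof of 3):** We first show that, for $\gamma>0$ and $\lambda>1$,

$$E(\gamma)\le E(\lambda\gamma)+3\log\lambda\;N(\gamma/2). \tag{8}$$

For positive weights $a=(a_1,\dots,a_k,a_z,a_w)$, each multiplying the identity on its channel, let

$$X_a(\omega)=\mathrm{diag}(a_1,\dots,a_k,a_z)^{1/2}\,M(i\omega)\,\mathrm{diag}(a_1,\dots,a_k,a_w)^{-1/2}.$$

This is the scaled plant of Defn. 4 with $d_i=a_i/a_z$ and level $\gamma(a)=\sqrt{a_w/a_z}$.

Choose any weights $a(0)$ of level $\lambda\gamma$ and any weights $b$ of level $\gamma/2$. Let $a(t)$ solve

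$$\frac d{dt}\log a_j=f(R_j),\qquad R_j=\frac{b_j}{a_j}\sqrt{\frac{a_za_w}{b_zb_w}},\qquad j\in\{1,\dots,k,z,w\}.$$

The right side is smooth and bounded, so the solution exists for all $t$. It does not depend on $\omega$. We have $R_z=1/R_w=2\gamma(a)/\gamma$. While $\gamma(a)\ge\gamma$, it follows that

$$\frac d{dt}\log\gamma(a)=-\frac{R_z-1}{2(R_z+1)}\le-\frac16 .$$

The level therefore reaches $\gamma$ by time $6\log\lambda$.

Fix $\omega$. Put $R_o=\mathrm{diag}(R_1,\dots,R_k,R_z)$ and $R_i=\mathrm{diag}(R_1,\dots,R_k,R_w)$. Then

$$\dot X_a=\tfrac12\big(f(R_o)X_a-X_af(R_i)\big),\qquad R_o^{1/2}X_aR_i^{-1/2}=X_b .$$

Each $s_j(X_a)$ is locally Lipschitz in $t$, and its derivative vanishes almost everywhere on the set where it equals one. First-order perturbation of the singular values above one, followed by Lem. 11, gives for almost every $t$

$$\frac d{dt}\sum_j\log_+s_j(X_a)=\tfrac12\big[\mathrm{tr}(P_Uf(R_o))-\mathrm{tr}(P_Vf(R_i))\big]\le\tfrac12\,\#(X_b>1).$$

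Integrate in $t$ and then in $\omega$. Taking infima over $a(0)$ and $b$ proves (8).

For large $\gamma$, the scaling $D=\gamma I$ gives $\sup_\omega\|M_{D,\gamma}(\omega)\|<1$, so $E(\gamma)=0$. Iterating (8) therefore yields

$$E(\gamma)\le3\log\lambda\sum_{j\ge0}N(\lambda^j\gamma/2).$$

Integration against $4\gamma\,d\gamma$ gives $\mathcal E\le24\,\mathcal N\log\lambda/(1-\lambda^{-2})$. Let $\lambda\downarrow1$. ∎

## VI. Examples

The first example compares the robust $H_2$ norm with its proxies. The other two examine the constants in Thms. 8 and 10. For a scalar transfer function $g$, write $\|g\|_p^p=\frac1{2\pi}\int|g(i\omega)|^p\,d\omega$.

### A. Conservatism of the Proxies

**Example 1: Two filters joined by one block.** Let $q=gw$ and $z=gp$, so that $G(\Delta)=g\Delta g$. With $D=\gamma$, both singular values of $M_{D,\gamma}$ equal $|g|/\sqrt\gamma$. Together with the choice $\Delta=I$, this gives

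$$\|g\|_4^4\le J_c\le\mathcal N\le2\|g\|_4^4 .$$

The proxies behave differently. A causal rank-one contraction can collect almost all the energy of a given signal $q$ and release it later in any prescribed compactly supported shape. The worst-case gain from a space $\mathcal X$ to a space $\mathcal Y$ is therefore $\|g\|_{\mathcal X\to L_2}\|g\|_{L_2\to\mathcal Y}$. Hence

$$\sup_{\Delta\text{ causal}}\|G(\Delta)\|_{2,i}=\sup_{\Delta\text{ causal}}\|G(\Delta)\|_{\infty,2}=\|g\|_\infty\|g\|_2 .$$

Condition (3) forces $D\ge\|g\|_\infty^2$ and $Y\ge D|g|^2$, so its bound on $J_c$ is at least $\|g\|_\infty^2\|g\|_2^2$. The dual condition is identical, since $M=M^T$.

*An ODE.* Let $g(s)=\frac1{1+s}+\frac a{1+a^4s}$ with $0<a<1$. Each summand has $\|\cdot\|_4^4=1/4$, so $\mathcal N\le8$. Both proxies are at least $1/(a\sqrt2)$, which is unbounded as $a\to0$.

*A PDE.* Let $g$ be the map from $u$ to $y$ in the reaction-diffusion equation

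$$\partial_tx=\partial_\zeta^2x-x,\qquad-\partial_\zeta x(t,0)=u(t),\qquad\partial_\zeta x(t,1)=0,\qquad y(t)=x(t,0).$$

Then $g(s)=\coth\sqrt{s+1}/\sqrt{s+1}$, and $|g(i\omega)|\sim|\omega|^{-1/2}$ at high frequency. Thus $\|g\|_2=\infty$ and $\|g\|_4<\infty$. Both proxies are infinite, while $J_c$ is finite and $\mathcal N$ determines it within a factor of two.

### B. Sharpness

**Example 2: The constant $k+1$.** Consider the cascade $G(\Delta)=g\Delta_kg\cdots\Delta_1g$ with $g(s)=(1+s)^{-b/(k+1)}$ and $b>1/2$. Assumption 2 holds because $M_{11}$ is strictly triangular. Hölder's inequality for Schatten norms, applied to each $G[\xi]$, gives

$$J_p\le\frac1\pi\int_0^\infty(1+\omega^2)^{-b}\,d\omega\le\frac{2b}{\pi(2b-1)} .$$

For any scaling, the singular values of $M_{D,\gamma}$ are $c_0|g|,\dots,c_k|g|$, with $\prod_jc_j=1/\gamma$. The $j$th exceeds one on an interval $|\omega|<\omega_j$, where $c_j\le(1+\omega_j)^{b/(k+1)}$. By the arithmetic-geometric mean inequality, $\sum_j\omega_j\ge(k+1)(\gamma^{-1/b}-1)$. Hence

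$$\mathcal N\ge\frac{k+1}\pi\int_0^12\gamma(\gamma^{-1/b}-1)\,d\gamma=\frac{k+1}{\pi(2b-1)} .$$

Thus $\mathcal N/J_p\ge(k+1)/(2b)$. Letting $b\downarrow1/2$ shows that the constant in Thm. 8 is optimal for every $k$.

**Example 3: The stability margin.** Let $g(s)=(1-e^{-s})/s$, whose impulse response is the indicator of $[0,1]$. Consider

$$M^{(1)}=\begin{bmatrix}\theta&g\\1&0\end{bmatrix},\qquad M^{(2)}=\begin{bmatrix}\theta e^{-s}&g\\1&0\end{bmatrix}.$$

On the imaginary axis these plants differ by diagonal unitary factors. Their scaled singular values therefore coincide. For $M^{(1)}$, the choice $\Delta=I$ gives $J_c\ge(1-\theta)^{-2}$.

For $M^{(2)}$, let $\Delta$ be causal, and let $Q$ be the map $w\mapsto q$ on $[0,T]$. Then $Q=g+\theta e^{-s}\Delta Q$, with all operators compressed to $[0,T]$. The kernels of the two summands are supported on $0\le t-t'\le1$ and $t-t'\ge1$, respectively. Therefore

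$$\|Q\|_{HS}^2\le T+\theta^2\|Q\|_{HS}^2 .$$

Since $z=\Delta q$, it follows that $J_c\le(1-\theta^2)^{-1}$.

Any upper bound on $J_c$ that depends only on the scaled singular values thus loses at least $(1+\theta)/(1-\theta)$ on $M^{(2)}$. In particular, the order $1/(1-\theta)$ in Thm. 10 cannot be improved.

## VII. Conclusions

Under structured LTV uncertainty, the impulse-to-energy and energy-to-peak norms can both overestimate the robust $H_2$ norm without limit. For plants satisfying the scaled small-gain condition, we have shown that a self-dual count of singular values determines this norm up to factors independent of the state and signal dimensions. In terms of the norm, the factor is $\sqrt{k+1}$ for periodic uncertainty, which is sharp for this bound, and $O(k/\sqrt{1-\theta})$ for causal uncertainty. A convex variant has a larger factor that also depends only on $k$ and $\theta$. Both quantities give an exact criterion for finiteness of the worst-case variance, including for PDE and delay plants.

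The converse results concern independent linear dynamic blocks and do not cover repeated or parametric uncertainty. The conditions are stated in the frequency domain. We have not obtained an operator-inequality form of them or a method for controller synthesis.
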